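# Fully Dynamic Spectral Clustering with Constant Approximation in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of maintaining the clusters of a graph on at most $n$ vertices while an adaptive adversary inserts and deletes edges. We give an algorithm with polylogarithmic amortised update time and $O(\log n)$ worst-case query time. Whenever the current graph has $\lambda_{k+1}=\Omega(1)$ and its $k$-way expansion is below a small constant, the maintained partition has exactly $k$ parts and approximates the $k$-way expansion within a constant factor. The number $k$ is arbitrary and unknown, and the graph is unrestricted at all other times. This improves the result of Laenen and Sun (2024), which handles only insertions, needs the graph to be well clustered every polylogarithmically many steps, and has amortised query time $n/\mathrm{polylog}(n)$.

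## 1. Introduction

Graph clustering asks for a partition of the vertices into $k$ sets, each of which sends only a small fraction of its edges to the others. The best achievable fraction is the $k$-way expansion $\rho_G(k)$. Spectral methods find good partitions when $\rho_G(k)$ is small compared with $\lambda_{k+1}(G)$, the $(k+1)$-st smallest eigenvalue of the normalised Laplacian.

Laenen and Sun (2024, Theorem 4.6) proved such a guarantee for graphs that grow by edge insertions. Their theorem rests on a *dynamic gap assumption*: once in every $\Theta(\log^\gamma n)$ steps, the graph must have $\lambda_{k+1}=\Omega(1)$ and $\rho(k)=O(k^{-8}\log^{-2\gamma}n)$ for some $k$. However, two large clusters can merge only by passing through a long period with no such gap. We remove the assumption, allow deletions, and improve both the approximation and the query time.

**Theorem 1.1** (Informal statement of Theorem 4.5). *Fix a constant $\lambda>0$. Let $\{G_t\}$ be graphs on at most $n$ vertices, generated by $\mathrm{poly}(n)$ adaptively chosen edge insertions and deletions. A randomised algorithm maintains a partition of the vertices such that, with high probability:*

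- *Whenever $\lambda_{k+1}(G_t)\ge\lambda$ and $\rho_{G_t}(k)\le c\lambda$ for some $k$, the partition has exactly $k$ parts, each of conductance $O(\rho_{G_t}(k))$. Here $c>0$ is an absolute constant.*
- *Preprocessing takes $\widetilde O(|E_1|)$ time, an update takes $\mathrm{polylog}(n)$ amortised time, and the cluster of a vertex is reported in $O(\log n)$ worst-case time.*

The following table compares the two results for $\lambda_{k+1}=\Omega(1)$.

| | Laenen and Sun (2024) | This paper |
|---|---|---|
| Updates | insertions | insertions and deletions, adaptive |
| Intermediate graphs | dynamic gap assumption | arbitrary |
| Number of clusters | $\mathrm{polylog}(n)$ | arbitrary |
| Condition at a query | $\rho(k)=O(k^{-1}\log^{-\alpha}n)$ | $\rho(k)$ below a constant |
| Output conductance | $O(k\log^{-0.9\alpha}n)$ | $O(\rho(k))$ |
| Update time | $O(1)$ amortised | $\mathrm{polylog}(n)$ amortised; lazy variant $O(1)$ |
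| Query time | $n/\mathrm{polylog}(n)$ amortised | $O(\log n)$; lazy variant $\mathrm{polylog}(n)$ amortised |

The amortised query bound of Laenen and Sun spreads the cost of a query over the preceding updates. The lazy variant of our algorithm, which postpones all work to the next query, uses the same accounting. If queries are very rare, our total running time can exceed theirs by a polylogarithmic factor. Our contribution is theoretical: we have not optimised the logarithmic factors or run experiments.

### 1.1. Overview of the Algorithm

The algorithm keeps disjoint vertex sets called *cores*, and calls the other vertices *free*. A local flow structure looks for two kinds of sets. A part of a core that has become poorly attached is freed. A free set $A$ of low conductance is passed to a static spectral routine, which extracts new cores from it. One potential function pays for both steps, so there is no hierarchy of levels in which losses could multiply.

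The difficulty is that extraction may find nothing when the graph is not well clustered, and this work must also be paid for. We therefore make the routine *robust*: it succeeds whenever the graph is within $\delta\,\mathrm{vol}(A)$ edge changes of a well-clustered graph, where $\delta=\Theta(\lambda)$. A failure then shows that the graph will not be well clustered during the next $\delta\,\mathrm{vol}(A)$ updates. The algorithm sleeps through these updates and charges the failed call to them.

Finally, the labels of the cores are extended to the free vertices by an approximately harmonic function. This makes the error proportional to $\rho_G(k)$, however small that is.

### 1.2. Related Work

Several works track the spectral embedding of an evolving graph (Dhanjal et al., 2014; Martin et al., 2018; Eini et al., 2026). The closest work to ours is Laenen and Sun (2024), which bounds the conductance of the output. For static graphs, clustering under a gap assumption is analysed by Peng et al. (2017), Sinop (2016) and Macgregor and Sun (2022), and Sun et al. (2026) improve given clusters by flow computations.

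For cut problems in general dynamic graphs, expander hierarchies give $n^{o(1)}$-approximations in $n^{o(1)}$ update time (Goranci et al., 2021). Hierarchies of $j$-trees give polylogarithmic approximations in small polynomial update time against an oblivious adversary (Goranci et al., 2026). We use the cluster structure to obtain a constant factor in polylogarithmic time.

Our proofs borrow several ideas. Freeing parts of cores follows the trimming of Saranurak and Wang (2019). Our cut detector is a smoothed form of local push-relabel (Henzinger et al., 2017), and labels that move in both directions appear in Sulser and Probst Gutenberg (2024). Lindsey (2023) sketches the square root of a Fermi–Dirac matrix for spectral embedding, and uses the Golden–Thompson inequality for diagonal constraints. Penalising vertices with long embedding vectors is in the spirit of Orecchia et al. (2012). Harmonic labelling is due to Zhu et al. (2003), and we analyse it by De Giorgi's truncation method.

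## 2. Preliminaries

### 2.1. Notation

Graphs are simple, undirected and unweighted, and isolated vertices are discarded. The number $n\ge3$ bounds the number of vertices, and $\log$ is the natural logarithm. In $G=(V,E)$, let $d_u$ be the degree of $u$ and $\mathrm{vol}(X)=\sum_{u\in X}d_u$. Let $e(X,Y)$ count the edges between disjoint sets, and put $\partial(X)=e(X,V\setminus X)$. For a function $p$ on vertices, $p(X)=\sum_{u\in X}p(u)$. Define
$$\Phi(X)=\frac{\partial(X)}{\mathrm{vol}(X)},\qquad \rho_G(k)=\min_{\text{partitions }S_1,\dots,S_k}\ \max_i\Phi(S_i).$$
For $k\ge2$, the maximum over a partition is unchanged if the denominator is replaced by $\min\{\mathrm{vol}(X),\mathrm{vol}(V\setminus X)\}$, because $\partial(S_i)\le\sum_{j\ne i}\partial(S_j)$.

The normalised Laplacian $\mathcal L$ has eigenvalues $\lambda_1(G)\le\lambda_2(G)\le\cdots$. A set in the subscript of a matrix denotes a principal submatrix. For a scalar or vector-valued function $f$ on $V$, let
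$$\mathcal E(f)=\sum_{uv\in E}\|f(u)-f(v)\|^2,\qquad \|f\|_G^2=\sum_u d_u\|f(u)\|^2,$$
$$\mathrm{Var}_X(f)=\min_\mu\sum_{u\in X}d_u\|f(u)-\mu\|^2 .$$

### 2.2. Well-Clustered Graphs

The algorithm is given a threshold $\lambda\in[n^{-3},1]$. We fix a sufficiently small absolute constant $\kappa>0$, and set
$$\sigma=\kappa\lambda,\qquad \delta=\kappa^2\lambda,\qquad \eta=\kappa^2 .$$
Except in running times, the constants in $O(\cdot)$ do not depend on $\kappa$.

We call $G$ *$\lambda$-clustered* if $\lambda_{k+1}(G)\ge\lambda$ and $\rho_G(k)\le\delta$ for some $k\ge1$. In that case we write $\Lambda=\lambda_{k+1}(G)$ and fix any partition $S_1,\dots,S_k$ achieving $\rho_G(k)$. Its parts are the *clusters*. A set $X$ is *thin* if $\mathrm{vol}(X\cap S_i)\le\mathrm{vol}(S_i)/2$ for all $i$. We use the gap through the following form of the structure theorem of Peng et al. (2017).

**Lemma 2.1.** *Let $G$ be $\lambda$-clustered.*

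1. *Every $f$ satisfies $\sum_i\mathrm{Var}_{S_i}(f)\le\frac4\Lambda\left(\mathcal E(f)+2\delta\|f\|_G^2\right)$.*
2. *If $f$ has thin support, then $\mathcal E(f)\ge\frac{\Lambda}{10}\|f\|_G^2$. In particular, thin sets satisfy $\partial(X)\ge\frac\Lambda{10}\mathrm{vol}(X)$.*

### 2.3. Model for Dynamic Graph Clustering

We start from any graph $G_1=(V_1,E_1)$. Each of $\mathrm{poly}(n)$ updates inserts or deletes one edge. A vertex appears with its first edge and disappears with its last. The adversary may see all past answers and random choices. A query asks for the number of parts or for the part containing a given vertex.

Real arithmetic has unit cost. "With high probability" means with probability $1-n^{-C}$ for any desired constant $C$.

## 3. Robust Extraction of Cores

This section presents the static routine. Its output must remain useful after the graph changes, so each output set carries a guarantee that it does not contain two clusters.

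**Definition 3.1** (Certified core). Let $C\subseteq V$ be nonempty, and let $p:C\to\mathbb R_{\ge0}$ assign *penalties* to its vertices. The pair $(C,p)$ is a *certified core* of $G$ if

- **(C1)** $\partial(C)+p(C)\le\sigma\,\mathrm{vol}(C)$, and
- **(C2)** $C$ does not contain two disjoint nonempty sets $X$ that both satisfy $\partial(X)+p(X)\le10\sigma\,\mathrm{vol}(X)$.

### 3.1. A Dynamic Cut Detector

Consider a graph $H$ with real *supplies* $b(u)$ and integer weights $d_u\ge\deg_H(u)$ of total at most $n^2$. Vertices of weight zero have supply zero and are ignored. These conditions need to hold only when the operation below is called. A *unit change* inserts or deletes an edge, or alters one weight or supply by at most $1$.

**Lemma 3.2.** *There is a deterministic data structure whose operation* Detect *does one of the following:*

- *(a) it correctly reports that $b(X)\le\partial_H(X)+\delta\,d(X)$ for all $X$;*
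- *(b) it returns a nonempty set $X$, connected in $H$, with $b(X)\ge\partial_H(X)-\delta\,d(X)$.*

*Starting from the empty instance, the total time for $N$ unit changes is $O(N\delta^{-3}\log n)$, plus $O(1)$ per call and $O(d(X))$ per returned set.*

### 3.2. Construction of Certified Cores

Fix $A\subseteq V$, and put $\theta=\lambda/8$ and $\beta=\lceil\delta^{-1}\log n\rceil$. For $y\in\mathbb R_{\ge0}^A$ define
$$\mathcal L_y=\mathcal L_A+\mathrm{diag}(y),\qquad Z=\left(I+e^{\beta(\mathcal L_y-\theta I)}\right)^{-1},\qquad F(u)=\frac{Z^{1/2}\mathbf e_u}{\sqrt{d_u}},$$
and let $F=0$ outside $A$. The matrix $Z$ is a smoothed projection onto the eigenvalues below $\theta$, so $F$ is a spectral embedding.

A *scale* is a power of two $M\in[1,\mathrm{vol}(A)]$, and the *load* of $u$ at this scale is $\ell(u)=M\|F(u)\|^2$. A cluster of volume about $M$ should have constant loads. Much smaller sets of low conductance create large loads, and we use $y$ to suppress them.

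The algorithm accesses $F$ through a random sketch. For every quantity $a$ of the form $M\|F(u)\|^2$ or $M\|F(u)-F(v)\|^2$, the sketch gives an estimate $\tilde a$ with
$$|\tilde a-a|\le a/10+10^{-5}.\tag{1}$$

**Algorithm 1:** Embed$(G,A,M)$

1. Set $y_u=1$ for all $u\in A$.
2. Compute a fresh sketch of $F$. Call $u$ *overloaded* if $\tilde\ell(u)>16$, and *underloaded* if $y_u>0$ and $\tilde\ell(u)<4$. Let $B$ be the set of vertices of either kind.
3. If $\sum_{u\in B}d_u(1+\tilde\ell(u))\le\delta\,\mathrm{vol}(A)/\log n$, return $y$ and the sketch.
4. Add $1/(4\beta)$ to $y_u$ for overloaded $u$, subtract it for underloaded $u$, and go to Step 2.

**Algorithm 2:** Extract$(G,A)$

1. Run Embed at every scale, and set $A'=A$.
2. For each scale $M$, draw $\Theta(\mathrm{vol}(A)M^{-1}\log n)$ independent seeds from $A$, with probabilities proportional to degree. Process each seed $w$ that lies in the current $A'$ as follows.
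   - Consider the vertices $u\in A'$ for which the estimate of $M\|F(u)-F(w)\|^2$ is at most $1/100$. Let $K$ be the component of $w$ in the subgraph they induce. Abandon the seed as soon as the search shows $\mathrm{vol}(K)>5M$.
   - Put $p(u)=(y_u+\lambda\mathbf 1[u\notin K])\,d_u$. Call Detect on $H=G[A']$, with the degrees of $G$ as weights and $b(u)=\frac\sigma2d_u-p(u)-e(u,V\setminus A')$.
   - If a set $C$ is returned, output $(C,p|_C)$ and remove $C$ from $A'$.

**Theorem 3.3.** *Let $G$ be any graph, and let $A\ne\emptyset$ satisfy $\partial(A)\le11\delta\,\mathrm{vol}(A)$. With high probability,* Extract$(G,A)$ *runs in $O(\mathrm{vol}(A)\lambda^{-4}\log^7n)$ time and has the following properties.*

1. *It outputs disjoint certified cores contained in $A$.*
2. *If some $\lambda$-clustered graph differs from $G$ in at most $\delta\,\mathrm{vol}(A)$ edges, then these cores have total volume at least $\delta\,\mathrm{vol}(A)/6$.*

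## 4. Dynamic Spectral Clustering Algorithm

Section 4.1 describes how the cores are maintained, and Section 4.2 relates them to the clusters. Section 4.3 turns them into a partition and proves the main theorem. We build $G_1$ from the empty graph by insertions, and let $T$ count all updates so far, including these.

### 4.1. Construction and Update of Cores

We maintain disjoint cores with penalties $p$, and the set $J$ of free vertices. One copy of the detector runs on the graph $H$ formed by the edges inside a core or inside $J$. Its weights are the degrees of the current graph, and its supplies are
$$b(u)=\begin{cases}e(u,V\setminus C)+p(u)-4\sigma d_u&\text{if $u$ lies in the core }C,\\ 10\delta d_u-e(u,V\setminus J)&\text{if }u\in J.\end{cases}$$
A returned set is connected in $H$, so it lies in one core or in $J$. By Lemma 3.2(b), a returned set $X$ inside a core $C$ satisfies
$$e(X,V\setminus C)+p(X)-e(X,C\setminus X)\ge3\sigma\,\mathrm{vol}(X),\tag{2}$$
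and a returned set $A\subseteq J$ satisfies $\partial(A)\le11\delta\,\mathrm{vol}(A)$.

**Algorithm 3:** UpdateCores$(uv)$

1. Insert or delete $uv$. New endpoints join $J$. Add $1$ to the penalty of each endpoint that lies in a core. Discard isolated vertices.
2. Unless the algorithm is asleep, call Detect repeatedly and act as follows.
   - If it reports (a), stop.
   - If it returns a subset $X$ of a core, move $X$ to $J$ and erase its penalties.
   - If it returns $A\subseteq J$, run Extract$(G,A)$. If the output has volume at least $\delta\,\mathrm{vol}(A)/6$, install it as new cores. Otherwise the call *fails*: discard the output, stop, and be *asleep* now and for the next $\lfloor\delta\,\mathrm{vol}(A)\rfloor$ updates.

A core only shrinks after its creation, and it is discarded when it becomes empty.

**Lemma 4.1.** *The total volume of the sets moved into or out of cores is at most $4T/\sigma$. With high probability, Algorithm 3 takes $O(T\lambda^{-6}\log^7n)$ total time, every core is certified when it is created, and the algorithm is never asleep when the graph is $\lambda$-clustered.*

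From now on we condition on this event.

### 4.2. Properties of the Cores

If the graph is $\lambda$-clustered, the last call to Detect reported (a). Substituting the supplies gives
$$e(X,V\setminus C)+p(X)\le e(X,C\setminus X)+5\sigma\,\mathrm{vol}(X)\quad\text{for every core $C$ and }X\subseteq C,\tag{3}$$
$$\partial(X)\ge9\delta\,\mathrm{vol}(X)\quad\text{for every }X\subseteq J.\tag{4}$$
These conditions force the cores to match the clusters.

**Lemma 4.2.** *If the current graph is $\lambda$-clustered, then there are exactly $k$ cores and $J$ is thin. The cores can be numbered $C_1,\dots,C_k$ so that the sets $S_i^*=C_i\cup(S_i\cap J)$ satisfy*
$$\partial(S_i^*)\le7\partial(S_i),\qquad\mathrm{vol}(S_i^*\triangle S_i)\le60\,\partial(S_i)/\Lambda .$$

### 4.3. Main Algorithm

The algorithm does not know $S_i\cap J$, so it must still label the free vertices. Each core receives a new identifier when it is created. Every vertex holds a nonnegative vector $h(u)$, indexed by identifiers, with $\|h(u)\|_1\le1$. In the core with identifier $j$ we set $h(u)=\mathbf e_j$. A new vertex starts with $h(u)=0$, and a vertex that is freed keeps its vector.

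Let $q=\lceil\log_2(32n^2)\rceil$ and $\xi=\lambda/(80q)$, and let $\bar h(u)$ be the average of $h$ over the neighbours of $u$. While some $u\in J$ has $\|h(u)-\bar h(u)\|_2>2\xi$, we *relax* $u$: we set $h(u)$ to $\bar h(u)$, with each coordinate rounded down to a multiple of $\xi^2$. The sets $Q_j=\{u:h_j(u)>1/2\}$ are disjoint.

**Lemma 4.3.** *The vectors $h$ and the sets $Q_j$ can be maintained in $O(T\lambda^{-5}\log^5n)$ total time. If the current graph is $\lambda$-clustered, then the nonempty sets $Q_j$ are exactly those of the cores $C_1,\dots,C_k$, and $\mathrm{vol}(Q_i\triangle S_i)=O(\partial(S_i)/\Lambda)$.*

Let $U=V\setminus\bigcup_jQ_j$. Adding all of $U$ to one part could cost a factor of $k$, so we spread it out. Order the nonempty sets $Q_j$ by their volumes $w_1\ge w_2\ge\cdots$, and put $W_j=w_1+\dots+w_j$. Call a power of two $\alpha\in[n^{-2},1]$ *feasible* if, for every power of two $D\in[1,n]$,
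$$\mathrm{vol}\{u\in U:d_u\ge D\}\le\alpha\sum_{j:\,\alpha w_j\ge D}w_j .\tag{5}$$
Order $U$ by decreasing degree, and let $\nu(u)$ be the volume of the prefix ending at $u$. For the least feasible $\alpha$, the output parts are
$$P_j=Q_j\cup\{u\in U:\alpha W_{j-1}<\nu(u)\le\alpha W_j\}.$$
If no $\alpha$ is feasible, $U$ forms a separate part.

**Lemma 4.4.** *If the current graph is $\lambda$-clustered, then some $\alpha$ is feasible, the sets $P_j$ partition $V$, and $\mathrm{vol}(P_j\setminus Q_j)=O(\rho_G(k)/\Lambda)\,w_j$.*

The complete algorithm has three stages.

*Preprocessing Stage.* Insert the edges of $G_1$ one at a time, using the update stage.

*Update Stage.* Run Algorithm 3, relax vertices as long as possible, and find the least feasible $\alpha$. The two sorted lists are stored in balanced search trees with prefix sums.

*Query Stage.* Return $j$ if $u\in Q_j$. Otherwise compute $\nu(u)$ and locate it among the numbers $\alpha W_j$. The number of parts is kept in a counter.

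**Theorem 4.5.** *There is an absolute constant $c>0$ such that the following holds for every $\lambda\in[n^{-3},1]$. Let $\{G_t\}$ be graphs on at most $n$ vertices, obtained from any $G_1$ by $\mathrm{poly}(n)$ adaptively chosen edge insertions and deletions. With high probability:*

1. *For all $t$ and $k$ with $\lambda_{k+1}(G_t)\ge\lambda$ and $\rho_{G_t}(k)\le c\lambda$, the maintained partition has exactly $k$ parts. For any partition $S_1,\dots,S_k$ achieving $\rho_{G_t}(k)$, the parts can be numbered so that, for every $i$,*
$$\Phi_{G_t}(P_i)=O\!\left(\frac{\rho_{G_t}(k)}{\lambda_{k+1}(G_t)}\right),\qquad \mathrm{vol}(P_i\triangle S_i)=O\!\left(\frac{\rho_{G_t}(k)}{\lambda_{k+1}(G_t)}\right)\mathrm{vol}(S_i).$$
2. *Preprocessing and the first $t$ updates take $O((|E_1|+t)\lambda^{-6}\log^7n)$ total time. Every query takes $O(\log n)$ time.*

*A lazy variant has the same guarantee 1, with $O(1)$ worst-case update time and $O(\lambda^{-6}\log^7n)$ query time amortised over all operations.*

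*Proof.* Take $c=\kappa^2$, so that the graphs in statement 1 are $\lambda$-clustered. Lemmas 4.3 and 4.4 give exactly $k$ parts and the bound on $\mathrm{vol}(P_i\triangle S_i)$. Since $\rho_{G_t}(k)/\Lambda\le\kappa^2$, we have $\mathrm{vol}(P_i)\ge\mathrm{vol}(S_i)/2$. The conductance bound follows from $\partial(P_i)\le\partial(S_i)+\mathrm{vol}(P_i\triangle S_i)$ and $\Lambda\le2$.

Lemmas 4.1 and 4.3 bound the time for the cores and the labels. Each update and each change of a vector $h(u)$ causes $O(1)$ tree operations, which fits within these bounds. Testing (5) for all $\alpha$ and $D$ takes $O(\log^3n)$ time per update. A query uses $O(1)$ tree searches.

The lazy variant appends each update to a list, and processes the list at the next query. ∎

## A. Omitted Details from Section 2

*Proof of Lemma 2.1.* It suffices to treat scalar functions. Orthogonality refers to $\|\cdot\|_G$. Let $\mathcal S$ be the space of functions that are constant on each cluster. Every $g\in\mathcal S$, with value $g_i$ on $S_i$, satisfies $\mathcal E(g)\le2\sum_ig_i^2\partial(S_i)\le2\delta\|g\|_G^2$.

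Let $z\perp\mathcal S$ have norm $1$. By the Courant–Fischer theorem, some nonzero $g+az$ with $g\in\mathcal S$ satisfies
$$\Lambda\|g+az\|_G^2\le\mathcal E(g+az)\le\left(\sqrt{2\delta}\|g\|_G+|a|\sqrt{\mathcal E(z)}\right)^2\le(2\delta+\mathcal E(z))\|g+az\|_G^2 .$$
Hence $\mathcal E(z)\ge\frac\Lambda2\|z\|_G^2$ for all $z\perp\mathcal S$.

Now write $f=g+z$ with $g\in\mathcal S$ and $z\perp\mathcal S$. Then $\|z\|_G^2=\sum_i\mathrm{Var}_{S_i}(f)$ and $\mathcal E(z)\le2\mathcal E(f)+4\delta\|f\|_G^2$, which proves statement 1.

If $f$ has thin support, Cauchy–Schwarz on each cluster gives $\|g\|_G^2\le\|f\|_G^2/2$. Statement 1 then gives $\mathcal E(f)\ge(\Lambda/8-2\delta)\|f\|_G^2\ge\Lambda\|f\|_G^2/10$. ∎

## B. Omitted Details from Section 3

### B.1. Proof of Lemma 3.2

Let $r=\lceil2/\delta\rceil$, let $m$ be the least integer with $(1+\delta/4)^m>n^2$, and put $L=mr=O(\delta^{-2}\log n)$. Define $\psi(z)=z^2/(2r)$ for $|z|\le r$, and $\psi(z)=|z|-r/2$ otherwise. Then $|\psi'|\le1$, and $\psi'$ is $(1/r)$-Lipschitz.

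We keep heights $x_u\in\{0,\dots,L\}$, initially zero. The flow from $u$ to a neighbour $v$ in $H$ is $\psi'(x_u-x_v)$. Let $\mathrm{out}(u)$ be the net flow leaving $u$, and let $\mathrm{ex}(u)=b(u)-\mathrm{out}(u)$. Detect first makes the following moves as long as possible:

- raise $x_u$ by $1$ if $\mathrm{ex}(u)>\delta d_u/2$ and $x_u<L$;
- lower $x_u$ by $1$ if $\mathrm{ex}(u)<-\delta d_u/2$ and $x_u>0$.

We store the excesses, a list of movable vertices and a list of vertices of height $L$. A move then costs $O(d_u)$, and a unit change costs $O(1)$.

Consider the energy $\sum_{uv\in H}\psi(x_u-x_v)-\sum_ub(u)x_u$, which is initially zero. A move lowers it by at least $\delta d_u/2-d_u/(2r)\ge\delta d_u/4$. A unit change raises it by at most $L$, and it is always at least $-LN$. All moves therefore cost $O(LN/\delta)=O(N\delta^{-3}\log n)$.

Suppose that no move is possible. If no vertex has height $L$, then every $X$ satisfies $b(X)=\mathrm{out}(X)+\mathrm{ex}(X)\le\partial_H(X)+\delta d(X)/2$, and we report (a).

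Otherwise let $X_0$ consist of one vertex of height $L$. Obtain $X_{i+1}$ from $X_i$ by adding every $v$ that has a neighbour $u\in X_i$ with $x_u-x_v<r$. Return $X=X_i$ for the first $i$ with $d(X_{i+1})\le(1+\delta/4)d(X_i)$. This search takes $O(d(X))$ time.

We have $i<m$, so all heights in $X$ are positive and $\mathrm{ex}(X)\ge-\delta d(X)/2$. Every edge leaving $X$ carries one unit outwards, except possibly the at most $\delta d(X)/4$ edges that end in $X_{i+1}$. Thus $\mathrm{out}(X)\ge\partial_H(X)-\delta d(X)/2$. Adding the two bounds gives (b). ∎

### B.2. Analysis of Algorithm 1

**Lemma B.1.** *With high probability, all estimates satisfy (1) and* Embed *runs in $O(\mathrm{vol}(A)\beta^4\log^2n)$ time. On termination:*

- *every $u\in A\setminus B$ has $\ell(u)\le18$, and also $\ell(u)\ge3$ if $y_u>0$;*
- *$\sum_{u\in B}d_u(1+\ell(u))\le2\delta\,\mathrm{vol}(A)/\log n$;*
- *$\sum_uy_ud_u=O(\mathrm{vol}(A))$.*

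*Proof.* Assume (1) for now. The first two properties follow from the stopping rule. Moreover, overloaded vertices have $\ell\ge14$ and underloaded vertices have $\ell\le5$. Each $y_u$ stays a nonnegative multiple of $1/(4\beta)$.

*Number of iterations.* Put $P=\beta(\theta I-\mathcal L_y)$, and consider
$$\Gamma(y)=\frac M\beta\log\det(I+e^P)+8\sum_uy_ud_u\ \ge0 .$$
Initially $\mathcal L_y\succeq I$, so $\Gamma\le9\,\mathrm{vol}(A)$.

The Golden–Thompson inequality states that $\mathrm{tr}\,e^{P+Q}\le\mathrm{tr}(e^Pe^Q)$ for symmetric $P,Q$ (Bhatia, 1997, Section IX.3). Apply it to the operators induced on each exterior power, and use $\det(I+Y)=\sum_j\mathrm{tr}\wedge^jY$. This gives
$$\det(I+e^{P+Q})\le\det(I+e^Pe^Q)=\det(I+e^P)\,\det\!\left(I+Z^{1/2}(e^Q-I)Z^{1/2}\right).$$
Take $Q=-\beta\,\mathrm{diag}(\Delta)$. Since $\log\det(I+Y)\le\mathrm{tr}\,Y$ for symmetric $Y\succ-I$,
$$\Gamma(y+\Delta)-\Gamma(y)\le\frac1\beta\sum_ud_u\left(\ell(u)(e^{-\beta\Delta_u}-1)+8\beta\Delta_u\right).$$
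For the change in Step 4, the bracket is at most $2-\ell(u)/5$ if $u$ is overloaded, and at most $0.3\ell(u)-2$ if $u$ is underloaded. Both are at most $-(1+\ell(u))/20$. Each execution of Step 4 therefore lowers $\Gamma$ by at least $\delta\,\mathrm{vol}(A)/(40\beta\log n)$.

It follows that there are $O(\beta^2)$ iterations, and that the spectrum of $\mathcal L_y$ stays in an interval $[0,O(\beta)]$. The third property follows from $\Gamma\le9\,\mathrm{vol}(A)$.

*The sketch.* If a function is analytic and bounded by $1$ in the Bernstein ellipse of parameter $\varrho$ around an interval, then its Chebyshev interpolant of degree $D$ has error at most $4\varrho^{-D}/(\varrho-1)$ on that interval (Trefethen, 2013, Theorem 8.2). The function $(1+e^{\beta(z-\theta)})^{-1/2}$ is analytic and bounded by $1$ for $|\mathrm{Im}\,z|\le1/\beta$. For our interval we may thus take $\varrho=1+\Omega(\beta^{-2})$.

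Hence a polynomial in $\mathcal L_y$ of degree $D=O(\beta^2\log n)$ approximates $Z^{1/2}$ within $10^{-6}/n$ in operator norm. Its coefficients are computed once, in $O(D^2)$ time. We apply it to $O(\log n)$ fresh Gaussian vectors, which takes $O(\mathrm{vol}(A)\beta^2\log^2n)$ time per iteration. Since $M\le n^2$, the Johnson–Lindenstrauss lemma gives (1) for all vertices and pairs with high probability. Each estimate is evaluated in $O(\log n)$ time. ∎

From now on we condition on the outputs of Embed at all scales, and assume that they satisfy Lemma B.1.

### B.3. The Output Sets Are Certified

**Lemma B.2.** *Every pair $(C,p)$ output by* Extract *is a certified core. If it was found at scale $M$ using the set $K$, then $\sum_{u\in C\cap K}d_u\ell(u)\ge M/2$.*

*Proof.* Lemma 3.2(b) gives $\partial(C)+p(C)\le(\sigma/2+\delta)\mathrm{vol}(C)$, which implies (C1).

Let $w$ be the seed. By (1), every $u\in K$ has $M\|F(u)-F(w)\|^2\le1/80$. Since $\mathrm{vol}(K)\le5M$,
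$$\sum_{u\in K}d_u\|F(u)-F(w)\|^2\le1/16.\tag{6}$$

Let $X\subseteq C$ be nonempty with $\partial(X)+p(X)\le10\sigma\,\mathrm{vol}(X)$. Let $z$ be the unit vector with entries $\sqrt{d_u/\mathrm{vol}(X)}$ on $X$, and let $z'$ be its restriction to $K$. The definition of $p$ gives $z^\top\mathcal L_yz\le10\sigma$ and $\|z-z'\|^2\le10\kappa$.

The projection of $z$ onto the eigenvalues of $\mathcal L_y$ above $\theta/2$ thus has squared norm at most $160\kappa$. On the other eigenspaces, $Z^{1/2}$ is within $e^{-\beta\theta/2}=O(\kappa)$ of the identity. Since $0\preceq Z\preceq I$,
$$\|z-Z^{1/2}z'\|=O(\sqrt\kappa)\le1/5,\qquad\text{where}\quad Z^{1/2}z'=\sum_{u\in X\cap K}z_u\sqrt{d_u}\,F(u).\tag{7}$$

By (6) and Cauchy–Schwarz, $Z^{1/2}z'$ is within $1/4$ of the line spanned by $F(w)$. So $z$ is within $1/2$ of this line. Two orthogonal unit vectors cannot both be this close to one line, which proves (C2).

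Finally, (7) with $X=C$ and Cauchy–Schwarz give $(4/5)^2\le\sum_{u\in C\cap K}d_u\|F(u)\|^2$. ∎

### B.4. Good Clusters

In Sections B.4 and B.5, fix a $\lambda$-clustered graph $G'$ that differs from $G$ in at most $\delta\,\mathrm{vol}(A)$ edges, which we call *changed*. We choose $G'$ as a function of $(G,A)$ alone. Quantities without a subscript refer to $G$.

Let $S$ be a cluster of $G'$, and put $s=\mathrm{vol}_{G'}(S)\ge2$. Call $S$ *covered* if $\mathrm{vol}_{G'}(S\cap A)\ge0.9s$. For a covered cluster, the power of two $M$ with $1.5M\le s<3M$ is a scale, because $\mathrm{vol}_{G'}(A)\le(1+2\delta)\mathrm{vol}(A)$. Let $y,Z,F,\ell,B$ be the final values of Embed at this scale. The *defect* of $S$ is
$$\#\{\text{changed edges meeting }S\}+e(S\cap A,V\setminus A)+\mathrm{vol}(S\cap B)+\sum_{u\in S}\ \sum_{v\in B:\,uv\in E}\ell(v)+\lambda\,\mathrm{vol}_{G'}(S\setminus A).$$
A covered cluster is *good* if its defect is at most $C_0\delta s$, where $C_0$ is a large absolute constant independent of $\kappa$.

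**Lemma B.3.** *The good clusters have total volume at least $\mathrm{vol}(A)/2$ in $G'$.*

*Proof.* Let $s_i$ and $a_i$ be the volumes in $G'$ of the $i$-th cluster and of its intersection with $A$. Lemma 2.1, applied to $\mathbf 1_A$ in $G'$, gives
$$\sum_ia_i(s_i-a_i)/s_i=O(\eta)\,\mathrm{vol}(A).$$
So the uncovered clusters have $\sum a_i=O(\eta)\mathrm{vol}(A)$, and the covered ones have total volume at least $0.9\,\mathrm{vol}(A)$. The covered ones also satisfy $\sum(s_i-a_i)=O(\eta)\mathrm{vol}(A)$.

Hence the last term of the defect sums to $O(\delta)\mathrm{vol}(A)$ over the covered clusters. The first two terms do so by assumption. The third and fourth do so by Lemma B.1, summed over the $O(\log n)$ scales. Markov's inequality finishes the proof. ∎

Fix a good cluster $S$, and let $R=(S\cap A)\setminus B$. The defect bound gives $\mathrm{vol}(R)=s\pm O(\eta)M$. An edge leaving $R$ leaves $S$, leaves $A$, or enters $S\cap B$. Therefore
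$$M\le\mathrm{vol}(R)\le4M,\qquad\partial(R)=O(\delta)M.\tag{8}$$
Every $f$ supported on $R$ with $\max_u\|f(u)\|\le1$ also satisfies
$$\mathrm{Var}_R(f)\le\frac4\lambda\mathcal E(f)+O(\eta)M.\tag{9}$$
Indeed, Lemma 2.1 bounds the variance of $f$ on $S\supseteq R$ in $G'$. Only $O(\delta)M$ changed edges meet $S$, and each alters the variance and the energy by $O(1)$.

**Lemma B.4.** *Let $\mu=\sum_{u\in R}d_uF(u)/\mathrm{vol}(R)$ and $a=\mathrm{vol}(R)\|\mu\|^2$. Then*
$$\mathcal E(F\mathbf 1_R)=O(\delta),\qquad\sum_{u\in R}y_ud_u=O(\delta)M,\qquad\mathrm{Var}_R(F)=O(\eta),\qquad0\le1-a=O(\eta).$$

*Proof.* For $0\preceq Y\preceq I$, let $\mathrm{ent}(Y)$ be the sum of $-x\log x-(1-x)\log(1-x)$ over the eigenvalues $x$ of $Y$. This function is concave and invariant under orthogonal conjugation, so erasing off-diagonal blocks does not decrease it. Working in an eigenbasis of $\mathcal L_y$ and optimising each diagonal entry, we see that $Z$ maximises
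$$\langle\theta I-\mathcal L_y,Y\rangle+\beta^{-1}\mathrm{ent}(Y).$$

Let $g$ be the unit vector with entries $\sqrt{d_u/\mathrm{vol}(R)}$ on $R$. We compare $Z$ with the block-diagonal matrix $gg^\top\oplus Z_{A\setminus R}$. Using $\mathrm{ent}(Z)\le\mathrm{ent}(Z_R)+\mathrm{ent}(Z_{A\setminus R})$, we obtain
$$\theta\,\mathrm{tr}Z_R-\langle(\mathcal L_y)_R,Z_R\rangle+2\sum_{\substack{uv\in E\\u\in R,\ v\in A\setminus R}}\langle F(u),F(v)\rangle+\frac{\mathrm{ent}(Z_R)}\beta\ \ge\ \theta-g^\top\mathcal L_yg .$$
Put $\gamma=M^{-1}\sum_{u\in R}y_ud_u$. We bound the terms as follows.

- By Lemma B.1, $\langle(\mathcal L_y)_R,Z_R\rangle=\mathcal E(F\mathbf 1_R)+M^{-1}\sum_{u\in R}y_ud_u\ell(u)\ge\mathcal E(F\mathbf 1_R)+3\gamma$.
- We have $2\langle F(u),F(v)\rangle\le(\ell(u)+\ell(v))/M$. Loads outside $B$ are at most $18$, and the loads in $B$ are counted in the defect. By (8), the sum over edges is $O(\delta)$.
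- The binary entropy of $x$ is at most $x\log(e/x)\le x\log n+1/n$, and $\mathrm{tr}Z_R\le72$. Thus $\mathrm{ent}(Z_R)/\beta=O(\delta)$.
- By (8), $g^\top\mathcal L_yg\le O(\delta)+\gamma$.

Since $\mathrm{tr}Z_R=a+\mathrm{Var}_R(F)$, these bounds give
$$\mathcal E(F\mathbf 1_R)+2\gamma+\theta(1-a)\le\theta\,\mathrm{Var}_R(F)+O(\delta).$$
Applying (9) to $\sqrt{M/18}\,F\mathbf 1_R$ gives $\mathrm{Var}_R(F)\le\frac4\lambda\mathcal E(F\mathbf 1_R)+O(\eta)$. As $\theta=\lambda/8$, we conclude that
$$\tfrac12\mathcal E(F\mathbf 1_R)+2\gamma+\theta(1-a)=O(\delta).$$
All three terms are nonnegative, because $a=g^\top Zg\le1$. The lemma follows. ∎

### B.5. Progress of a Seed

**Lemma B.5.** *Suppose that $\mathrm{vol}(R\setminus A')\le\delta M$ just before a seed of scale $M$ is drawn. With probability at least $M/(2\,\mathrm{vol}(A))$, we have $\mathrm{vol}(R\setminus A')>\delta M$ after it is processed.*

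*Proof.* Let $R'=R\cap A'$, so that $\partial(R')=O(\delta)M$.

*A large connected set near $\mu$.* For $u\in R'$, let $\tau(u)$ be $1$ if $\sqrt M\|F(u)-\mu\|\le1/60$, be $0$ if this quantity is at least $1/30$, and interpolate linearly in between. Put $\tau=0$ outside $R'$. Lemma B.4 gives
$$\mathcal E(\tau)\le3600M\,\mathcal E(F\mathbf 1_R)+\partial(R')=O(\delta)M,\qquad\mathrm{vol}\{u\in R:\tau(u)<1\}=O(\eta)M .$$

Let $X$ be any union of components of the subgraph induced by $\{\tau>0\}$. Then $\mathcal E(\tau\mathbf 1_X)\le\mathcal E(\tau)$, so (9) gives $\mathrm{Var}_R(\tau\mathbf 1_X)=O(\eta)M$. This function is $0$ on $R\setminus X$, and is $1$ on all of $X$ except for volume $O(\eta)M$. Hence
$$\min\{\mathrm{vol}(X),\mathrm{vol}(R\setminus X)\}=O(\eta)M .$$
If we add the components one at a time, the volume must at some point jump from $O(\eta)M$ to $\mathrm{vol}(R)-O(\eta)M$. So one component $K_0$ has $\mathrm{vol}(R\setminus K_0)=O(\eta)M$.

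The seed $w$ lies in $K_0$ with probability at least $M/(2\,\mathrm{vol}(A))$. Assume that it does.

*The set $K$ is close to $R$.* Every $u\in K_0$ has $M\|F(u)-F(w)\|^2\le1/225$, so $K\supseteq K_0$ by (1). Every $u\in K$ has $\sqrt M\|F(u)-\mu\|\le\sqrt{1/80}+1/30<0.15$, while $\sqrt M\|\mu\|\ge\sqrt{a/4}\ge0.45$. With $\hat\mu=\mu/\|\mu\|$, it follows that $M\langle F(u),\hat\mu\rangle^2\ge1/16$ on $K$. On the other hand,
$$\sum_{u\in A}d_u\langle F(u),\hat\mu\rangle^2=\hat\mu^\top Z\hat\mu\le1,\qquad\sum_{u\in R}d_u\langle F(u),\hat\mu\rangle^2\ge a .$$
Thus $\mathrm{vol}(K\setminus R)\le16(1-a)M=O(\eta)M$. In particular $\mathrm{vol}(K)\le5M$, and the seed is not abandoned.

*A core is found.* By Lemma B.4,
$$\partial(R')+p(R')\le O(\delta)M+\lambda\,\mathrm{vol}(R\setminus K_0)=O(\delta)M<(\sigma/2-\delta)\,\mathrm{vol}(R').$$
So Detect cannot report (a), and a core $C$ is output. Since $\ell(w)\le18$, all loads in $K$ are at most $20$. Lemma B.2 then gives $\mathrm{vol}(C\cap K)\ge M/40$. Hence $\mathrm{vol}(C\cap R)\ge M/40-O(\eta)M>\delta M$. ∎

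### B.6. Proof of Theorem 3.3

The output sets are disjoint by construction, so statement 1 follows from Lemma B.2.

For statement 2, we use Lemma B.5, the number of seeds, and a union bound. With high probability, every good cluster ends with $\mathrm{vol}(R\setminus A')>\delta M\ge\delta s/3$. The sets $R$ are disjoint, so by Lemma B.3 the output has volume at least $\delta\,\mathrm{vol}(A)/6$.

The calls to Embed take $O(\mathrm{vol}(A)\lambda^{-4}\log^7n)$ time in total. At each scale we build the detector once, with $K=\emptyset$. By Lemma B.1 this needs $O(\mathrm{vol}(A))$ unit changes. Each seed needs $O(M\log n)$ time for the search, and $O(M)$ unit changes to set and reset the supplies on $K$. Removing a core $C$ needs $O(\mathrm{vol}(C))$ unit changes. By Lemma 3.2, all this work is dominated by Embed. ∎

## C. Omitted Details from Section 4

*Proof of Lemma 4.1.* Consider the potential
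$$\Psi=\sum_{\text{cores }C}\big(\partial(C)+p(C)\big)+2\sigma\,\mathrm{vol}(J)\ \ge0 .$$
It starts at zero, and Step 1 of Algorithm 3 raises it by at most $4$. By (2), freeing a set $X$ lowers it by at least $\sigma\,\mathrm{vol}(X)$. By (C1), installing a core $C$ lowers it by at least $\sigma\,\mathrm{vol}(C)$. The total volume moved is therefore at most $4T/\sigma$. This holds always, since (C1) follows from Lemma 3.2 alone.

It follows that the calls to Extract that do not fail have $\sum\mathrm{vol}(A)\le24T/(\sigma\delta)$. After a failed call on $A$, more than $\delta\,\mathrm{vol}(A)$ updates occur before the next call. The last failed call has $\mathrm{vol}(A)\le2T$. So all calls together have $\sum\mathrm{vol}(A)=O(T\lambda^{-2})$.

There are polynomially many calls, and each uses fresh randomness on an input fixed before it starts. Hence the conclusions of Theorem 3.3 hold for all of them with high probability, even against an adaptive adversary. The calls then take $O(T\lambda^{-6}\log^7n)$ time. After a failed call, no graph within $\delta\,\mathrm{vol}(A)$ edge changes of the current one is $\lambda$-clustered. This covers every graph that occurs during the ensuing sleep.

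The total penalty ever created is at most $2T+\sigma\cdot4T/\sigma=6T$. Moving a set $X$ needs $O(\mathrm{vol}(X)+p(X))$ unit changes, and discarding an isolated vertex $u$ needs $O(1+p(u))$. The detector thus receives $O(T/\sigma)$ unit changes, and its time is dominated by that of Extract. ∎

*Proof of Lemma 4.2.* Adding $e(X,C\setminus X)$ to both sides of (3) gives
$$\partial(X)+p(X)\le2e(X,C\setminus X)+5\sigma\,\mathrm{vol}(X)\qquad\text{for }X\subseteq C.\tag{10}$$
If $X$ is thin, Lemma 2.1 gives $5\sigma\,\mathrm{vol}(X)\le\partial(X)/3$. Hence
$$\partial(X)\le3e(X,C\setminus X),\qquad\mathrm{vol}(X)\le30\,e(X,C\setminus X)/\Lambda\qquad\text{for thin }X\subseteq C.\tag{11}$$
Say that $C$ *owns* $S_i$ if $\mathrm{vol}(C\cap S_i)>\mathrm{vol}(S_i)/2$. A cluster has at most one owner.

*Every core owns a cluster.* Otherwise $C$ is thin, and (11) with $X=C$ gives $\mathrm{vol}(C)=0$.

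*No core owns two clusters.* Suppose that $C$ owns $S_i$, and let $X=C\cap S_i$. Then $e(X,C\setminus X)\le\partial(S_i)\le2\delta\,\mathrm{vol}(X)$, so (10) gives $\partial(X)+p(X)\le6\sigma\,\mathrm{vol}(X)$.

Let the subscript $0$ refer to the time at which $C$ was created. The vertices of $X$ have been in $C$ ever since, and every update at one of them has raised its penalty by $1$. Therefore
$$\partial_0(X)+p_0(X)\le\partial(X)+p(X),\qquad\mathrm{vol}_0(X)\ge\mathrm{vol}(X)-p(X)\ge(1-6\sigma)\mathrm{vol}(X).$$
So $\partial_0(X)+p_0(X)\le10\sigma\,\mathrm{vol}_0(X)$. By (C2), this holds for at most one $i$.

*Every cluster has an owner.* Let $Y_i$ be the union of the sets $C\cap S_i$ over the cores $C$ that do not own $S_i$. Each of these sets is thin, and $\sum_Ce(C\cap S_i,C\setminus S_i)\le\partial(S_i)$. By (11),
$$\partial(Y_i)\le3\partial(S_i),\qquad\mathrm{vol}(Y_i)\le30\,\partial(S_i)/\Lambda\le\mathrm{vol}(S_i)/2 .$$
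If $S_i$ had no owner, then $S_i\setminus Y_i$ would be a subset of $J$ with boundary at most $4\partial(S_i)\le8\delta\,\mathrm{vol}(S_i\setminus Y_i)$. This contradicts (4).

Ownership is thus a bijection, and $J$ is thin. Let $C_i$ own $S_i$. The set $C_i\setminus S_i$ is thin, so by (11) it has boundary at most $3\partial(S_i)$ and volume at most $30\,\partial(S_i)/\Lambda$. Since $S_i^*\triangle S_i=Y_i\cup(C_i\setminus S_i)$, both claimed bounds follow. ∎

*Proof of Lemma 4.3.* We first bound the running time. Every vector $h(u)$ has at most $\xi^{-2}$ nonzero entries. For each vertex we store $\sum_{v\sim u}(h(v)-h(u))$ in a dictionary, together with its squared norm. An edge update then costs $O(\xi^{-2}\log n)$, and changing $h(u)$ costs $O(d_u\xi^{-2}\log n)$.

As a function of $h(u)$, the energy $\mathcal E(h)$ equals $d_u\|h(u)-\bar h(u)\|^2$ plus a constant. The rounding error has squared norm at most $\xi^2\|\bar h(u)\|_1\le\xi^2$. So relaxing $u$ lowers $\mathcal E(h)$ by at least $3\xi^2d_u$.

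An insertion raises $\mathcal E(h)$ by at most $2$, and moving $u$ into a core raises it by at most $2d_u$. By Lemma 4.1 the total increase is $O(T/\sigma)$. The total time is therefore $O(T\sigma^{-1}\xi^{-4}\log n)=O(T\lambda^{-5}\log^5n)$.

Now suppose that the graph is $\lambda$-clustered, and fix an identifier $j$. Put $S^*=S_i^*$ if $j$ belongs to the core $C_i$, and $S^*=\emptyset$ if its core no longer exists. The function $g=h_j-\mathbf 1_{S^*}$ is supported on the thin set $J$, and $|g|\le1$.

For $s\ge0$, let $g_s=\mathrm{sign}(g)\max\{|g|-s,0\}$. This is a nondecreasing $1$-Lipschitz function of $g$. Write $\mathcal E(\cdot,\cdot)$ for the bilinear form of the energy. Since no vertex can be relaxed,
$$\mathcal E(g_s)\le\mathcal E(g_s,g)=\mathcal E(g_s,h_j)-\mathcal E(g_s,\mathbf 1_{S^*})\le2\xi\sum_ud_u|g_s(u)|+\sqrt{\mathcal E(g_s)\,\partial(S^*)}.$$
Together with Lemma 2.1, this yields
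$$\frac\Lambda{10}\|g_s\|_G^2\le\mathcal E(g_s)\le4\xi\sum_ud_u|g_s(u)|+\partial(S^*).$$

Let $\Delta=1/(4q)$, so that $\xi=\lambda\Delta/20$. Pointwise we have $4\Delta|g_{s+\Delta}|\le g_s^2$. Applying the last display at $s+\Delta$ gives
$$\|g_{s+\Delta}\|_G^2\le\tfrac12\|g_s\|_G^2+10\,\partial(S^*)/\Lambda .$$
We start from $\|g_0\|_G^2\le n^2$ and iterate $q$ times, which gives $\|g_{1/4}\|_G^2\le1/32+20\,\partial(S^*)/\Lambda$.

On $Q_j\triangle S^*$ we have $|g_{1/4}|\ge1/4$, so $\mathrm{vol}(Q_j\triangle S^*)\le1/2+320\,\partial(S^*)/\Lambda$. Volumes are integers, and hence
$$\mathrm{vol}(Q_j\triangle S^*)\le640\,\partial(S^*)/\Lambda .$$
Thus $Q_j$ is empty if its core no longer exists. For the core $C_i$, Lemma 4.2 gives $\mathrm{vol}(Q_i\triangle S_i)=O(\partial(S_i)/\Lambda)=O(\eta)\mathrm{vol}(S_i)$. In particular $Q_i$ is nonempty. ∎

*Proof of Lemma 4.4.* The claim is trivial if $U=\emptyset$, so assume otherwise. Number the clusters in the order of the sets $Q_j$. By Lemma 4.3, there is $\varepsilon=O(\rho_G(k)/\Lambda)$ with $\varepsilon\le1/2$ and $\mathrm{vol}(U\cap S_j)\le\varepsilon w_j$ for all $j$. Since $U$ is nonempty, $\varepsilon\ge n^{-2}$.

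Let $\alpha\ge\varepsilon$. A vertex of $U\cap S_j$ with degree at least $D$ forces $\alpha w_j\ge D$. Summing over $j$ proves (5). So a feasible $\alpha$ exists, and the least one is at most $2\varepsilon$.

Fix this least $\alpha$. Take $u\in U$, and let $D$ be the power of two with $D\le d_u<2D$. By (5), we have $\nu(u)\le\alpha W_{j^*}$, where $j^*$ is the last index with $\alpha w_{j^*}\ge D$. Hence $u$ is assigned to some $j\le j^*$, and $d_u<2\alpha w_j$.

The vertices assigned to $j$, apart from the first one, have total volume at most $\alpha w_j$. Therefore $\mathrm{vol}(P_j\setminus Q_j)\le3\alpha w_j\le6\varepsilon w_j$. ∎
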